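# A SHORT PROOF OF THE RATES OF SIEVE ESTIMATES IN JOINT MODELS WITH FINITE FOLLOW-UP

Claude

*Autonomous unpublished manuscript*

*Abstract:* Joint models link an event time to a longitudinal covariate that is measured with error. Hsieh, Ding and Wang (2013) estimated the baseline hazard by a step function with $m\sim n^p$ pieces, $1/3<p<1$, and stated the rate $n^{1/2}$ for the Euclidean parameters and the pointwise rate $n^{(1-p)/2}$ for the hazard. We give a short proof of their theorem over the whole range of $p$, with its regularity conditions made explicit. The main ones are a finite follow-up that some subjects complete, a compact Euclidean parameter set, identifiability, positive information, and cells of comparable length up to a logarithmic factor. One likelihood comparison yields the sieve bias, strong consistency and both rates. No entropy bound or inversion of the information matrix is needed. An example shows that the theorem can fail for $p>1/2$ if follow-up is unbounded.

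*Key words and phrases:* Cox model, joint likelihood, method of sieves, random effects, rate of convergence.

## 1. Introduction

Clinical studies often record a biomarker at a few visits while following each subject until an event occurs. Wulfsohn and Tsiatis (1997) described such data by a Cox model and a linear mixed model that share random effects, and estimated the baseline hazard by point masses. Zeng and Cai (2005) developed asymptotic theory for this kind of estimate on a finite follow-up interval, and Dupuy, Grama and Mesbah (2006) did so for a Cox model with a missing covariate. Their arguments prove consistency first and then invert an information operator.

Point masses do not estimate the hazard function itself. Hsieh, Ding and Wang (2013), hereafter HDW, therefore maximized the likelihood over a sieve of step functions. Their main result, Theorem 4, gives the rates of the resulting sieve maximum likelihood estimate (MLE). They reach it through a calculation of the sieve bias, a covering argument after Geman and Hwang (1982), a second covering argument based on chaining, and an expansion of a growing number of score equations. Step-function hazards with observed covariates go back at least to Friedman (1982). Lee, Stoltenberg and Mykland (2025) recently simplified the theory of the ordinary Cox model by using contiguous sieves.

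We replace the four steps of HDW by one inequality. The sieve MLE is compared with an explicit histogram that absorbs the noise in the cell counts exactly. The rest of the log likelihood depends smoothly on the cumulative hazard, so the number of cells does not enter the error. The same inequality, applied to the true distribution, gives the sieve bias.

Several ingredients are borrowed. Comparison with a data-dependent hazard built from the true parameter is the device of the consistency proofs of Murphy (1994), Parner (1998) and Zeng and Cai (2005). Our bound on the estimated cumulative hazard adapts an argument of Zeng and Cai (2005). Playing a quadratic lower bound against a linear error is standard in M-estimation (van der Vaart and Wellner (1996, Section 3.2)). We obtain that lower bound by a familiar compactness argument, which takes the place of the operator inversion in Murphy (1995). Our contribution is to arrange the comparison so that it gives the rates directly.

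Theorem 4 of HDW is printed without a full list of conditions, and it cannot hold without some. We prove all three of its parts under the conditions of Sections 2 and 3, which include finite follow-up. Section 2 sets out the model and Section 3 states the results. Section 4 traces the conditions to HDW and shows that finite follow-up cannot simply be dropped. Proofs are in the Appendix.

## 2. Model and Conditions

A subject has covariate process $X(t)=b'\psi(t)$, where $b\sim N(\alpha,\Sigma_b)$ is $q$-dimensional and $\psi$ is known. Given $b$, the event time $T$ has hazard $\lambda(t)e^{\beta X(t)}$. With censoring time $C$, we observe $V=\min(T,C)$ and $\Delta=1_{(T\le C)}$. We also observe a vector $W$ of $N$ values of $X$, taken at visits up to time $V$ with independent $N(0,\sigma_e^2)$ errors. The data are $n$ independent copies of this observation $O$, with law $P$ and empirical law $P_n$. We write $Qf=\int f\,dQ$.

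Let $\omega=(\alpha,\Sigma_b,\sigma_e^2,\beta)$, $\theta=(\omega,\lambda)$ and $\Lambda(t)=\int_0^t\lambda$. The true value is $\theta_0=(\omega_0,\lambda_0)$. Call $\theta$ admissible if $\Sigma_b$ is positive definite, $\sigma_e^2>0$, and $\lambda$ is measurable and bounded away from $0$ and $\infty$. With $f_\omega(W,b)$ the joint normal density of the measurements and random effects, put

$$\eta_\theta(b)=\log f_\omega(W,b)+\Delta\beta X(V)-\int_0^V\lambda(s)e^{\beta X(s)}ds,\qquad g_\theta=\log\int e^{\eta_\theta(b)}db .$$

As in HDW, censoring and visit times are noninformative, so that the log density of $O$, with respect to a measure free of $\theta$, is

$$\ell_\theta=\Delta\log\lambda(V)+g_\theta. \tag{2.1}$$

Write $E_\theta(\cdot\,|O)$ for expectation under the posterior density $e^{\eta_\theta-g_\theta}$, and $KL(\theta)=P(\ell_{\theta_0}-\ell_\theta)$. Under the Cox model, observed events have subdensity $r\lambda_0$, where

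$$r(s)=E\{1_{(V\ge s)}e^{\beta_0X(s)}\}.$$

Let $\tau$ be the end of follow-up. Differences $v=(a,u)$ of parameters lie in the Hilbert space $\mathcal H=\mathbb R^{\dim\omega}\times L^2[0,\tau]$. We use two norms,

$$\|v\|^2=|a|^2+\int_0^\tau u^2,\qquad \|v\|_w=|a|+\sup_{t\le\tau}\Big|\int_0^tu\Big| .$$

The first gives the metric $\rho$ of HDW, and the second is at most a constant times the first. Let $D^jg_\theta$ be the $j$th derivative of $g_\theta$ in $\theta$; Lemma 1 shows that it is a bounded multilinear form on $\mathcal H$. The Fisher information in direction $v$ is

$$\mathcal I(v)=\int_0^\tau\frac{ru^2}{\lambda_0}-P\,D^2g_{\theta_0}[v,v].$$

Fix $c_0>0$ and assume the following.

**A1.** $V\le\tau<\infty$ and $P(V=\tau)>0$.

**A2.** The parameter $\omega$ ranges over a compact set $\Omega$ of admissible values, with $\omega_0$ in its interior. On $[0,\tau]$, $\lambda_0$ is Lipschitz, $\min\lambda_0>c_0$, and $\psi$ has bounded variation. The variable $R=1+\sqrt N+|W|$ satisfies $Pe^{xR}<\infty$ for every $x>0$.

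**A3.** $KL(\theta)>0$ for every admissible $\theta\neq\theta_0$, hazards equal almost everywhere being identified.

**A4.** $\mathcal I(v)>0$ for every nonzero $v\in\mathcal H$.

The moment condition holds, for example, when the number of scheduled visits is bounded or Poisson. The covariate process need not be bounded.

## 3. Convergence of the Sieve MLE

HDW divide $[0,K_1\log n]$ into $m$ cells $I_k=(t_{k-1},t_k]$, where $K_1>1/c_0$. Their sieve $\Theta_m$ consists of the $\theta$ with $\omega\in\Omega$ and

$$\lambda=\sum_k c_k1_{I_k},\qquad c_0\le c_k\le K_0m .$$

We take the knots to be nonrandom, with $\tau$ among them, and assign $0$ to $I_1$. Cells beyond $\tau$ do not enter the likelihood and are discarded. Let $h$ and $\underline h$ be the largest and smallest lengths of the remaining cells.

For $Q=P_n$ or $Q=P$, let $\hat\theta_Q$ be any maximizer of $Q\ell_\theta$ over $\Theta_m$. One exists by continuity and compactness. Then $\hat\theta_m=\hat\theta_{P_n}$ is a sieve MLE, and $\theta_m^*=\hat\theta_P$ is a sieve target, that is, a minimizer of $KL$ over the sieve. Neither is assumed to be unique.

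### 3.1. The comparison inequality

Define $\tilde\theta_Q=(\omega_0,\tilde\lambda_Q)$, where $\tilde\lambda_Q$ takes on $I_k$ the value

$$\tilde c_k=\frac{Q(\Delta=1,\ V\in I_k)}{\int_{I_k}r}.$$

It is chosen so that, for every function $\varphi$ that is constant on cells,

$$Q\{\Delta\varphi(V)\}=\int_0^\tau r\tilde\lambda_Q\,\varphi . \tag{3.1}$$

Sampling error enters through a quantity that does not involve the partition,

$$\epsilon_Q=\sup_t\big|(Q-P)\{\Delta1_{(V\le t)}\}\big|+\sup_{\|v\|\le1}\big|(Q-P)Dg_{\theta_0}[v]\big| .$$

**Theorem 1** (Comparison). *Assume A1–A4, $h\to0$ and $n\underline h/\log n\to\infty$. There is a constant $K$ such that, almost surely for all large $n$, every maximizer satisfies*

$$\|\hat\theta_Q-\tilde\theta_Q\|\le K(h^2+\epsilon_Q),\qquad Q\in\{P,P_n\}. \tag{3.2}$$

*Here $\epsilon_P=0$ and $E\epsilon_{P_n}^4=O(n^{-2})$.*

### 3.2. Sieve bias and strong consistency

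From now on $m\sim n^p$, meaning that $m/n^p$ is bounded away from $0$ and $\infty$. We also require the following condition on the partition.

**A5.** For some constant $K$, $\ 1/(Km)\le\underline h\le h\le K\log n/m$.

This allows equal cells on $[0,\tau]$ and cells of equal event probability. It also allows equal cells on $[0,K_1\log n]$, once the knot nearest to $\tau$ is moved to $\tau$.

**Corollary 1.** *Assume A1–A5 and $0<p<1$. Then*

$$|\omega_m^*-\omega_0|=O(h^2),\qquad \sup_{t\le\tau}|\lambda_m^*(t)-\lambda_0(t)|=O(h).$$

*Almost surely, uniformly over all sieve MLEs, $KL(\hat\theta_m)=O(\|\hat\theta_m-\theta_0\|^2)$ and*

$$\|\hat\theta_m-\theta_0\|=O\{n^{-1/5}+m^{-1}\log n+(m\log n/n)^{1/2}\}.$$

These bounds contain the bias orders in Theorem 1 of HDW and the almost sure statements in their Theorem 2.

### 3.3. Convergence rates

Let $S_n^*(\omega)$ be the derivative of $\sum_i\ell_\theta(O_i)$ at $\theta_m^*$ with respect to any one coordinate of $\omega$. Define $S_n^*(c_k)$ in the same way, and let $\pi_k=P(\Delta=1,V\in I_k)$.

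**Theorem 2** (Theorem 4 of HDW). *Assume A1–A5 and $1/3<p<1$. Then the following hold.*

(i) *For all large $n$, $\ ES_n^*(\omega)=0$ and $ES_n^*(c_k)=0$ for every $k$.*

(ii) *$\operatorname{Var}\{n^{-1/2}S_n^*(\omega)\}=O(1)$, and $\operatorname{Var}S_n^*(c_k)=O(n\pi_k)$ uniformly in $k$. Thus $\operatorname{Var}\{n^{-(1-p)/2}S_n^*(c_k)\}=O(1)$ when $\pi_k=O(1/m)$.*

(iii) *For each fixed $t\in[0,\tau]$,*

$$n^{1/2}(\hat\omega_m-\omega_0)=O_p(1),\qquad n^{(1-p)/2}\{\hat\lambda_m(t)-\lambda_0(t)\}=O_p(1).$$

**Remark.** HDW give upper bounds for the expectations in (i), which in fact vanish. They use $\pi_k=O(1/m)$ in proving (ii). Their assumption $\lambda_0\in C^{1,d}$ with $d\ge1/2$ is replaced here by Lipschitz continuity.

## 4. The Role of the Conditions

Condition A3 is weaker than the isolated minimum assumed in Corollary 1 of HDW. Condition A4 is weaker than their assumption, after their (3.4), that the information is bounded away from zero. A compact parameter set and an interior target appear in their proof of Theorem 2 and in their Theorem 3. The upper bound in A5 is the mesh order in their Theorem 4(i). The lower bound expresses their premise of about $n/m$ subjects per cell.

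Condition A1 is not stated by HDW, but it follows from their information bound when that bound is read in their metric $\rho$. Indeed, suppose that $\mathcal I(v)\ge\kappa\|v\|^2$ for $v=(0,1_{I_k})$, for every cell that enters the likelihood. For such $v$, $D^2g_{\theta_0}[v,v]$ is a posterior variance. Hence $\int_{I_k}r\ge\kappa c_0|I_k|$. Since $\int r\lambda_0\le1$, these cells have total length at most $1/(\kappa c_0^2)$, so follow-up has a finite end $\tau$. By the Cauchy–Schwarz inequality, $r(s)\le KP(V\ge s)^{1/2}$. Applying this on the last cell and letting $h\to0$ gives $P(V=\tau)>0$.

One might instead drop A1 and use all the cells of $[0,K_1\log n]$. The conclusion is then false in general.

**Proposition 1.** *Let $q=1$ and $\psi\equiv1$, with two measurements per subject, both at time $0$. Let $\alpha_0=1$, $\beta_0=0$ and $\lambda_0\equiv1>c_0$, with $\omega_0$ interior to the compact set $\Omega$. Use $m\sim n^p$ equal cells on $[0,K_1\log n]$, and censor only at $K_1\log n$. If $1/2<p<1$, then $n^{1/2}|\hat\omega_m-\omega_0|\to\infty$ in probability.*

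The cause is the constraint $c_k\ge c_0$, which binds in the many late cells that contain no event.

The same model satisfies A1–A4 when censored at a fixed $\tau$. The law of $W$ determines $(\alpha,\Sigma_b,\sigma_e^2)$. Independence of $V$ and $W$ then forces $\beta=0$, and the law of $V$ determines $\lambda$. This gives A3. For A4, $\mathcal I(v)$ is the normal information for $(\alpha,\Sigma_b,\sigma_e^2)$ plus $E\int_0^\tau\{u(s)+a_\beta E(b|W)\}^2e^{-s}ds$, where $a_\beta$ is the $\beta$ coordinate of $a$. This sum vanishes only at $v=0$.

## 5. Discussion

The sieve MLE is about $(m/n)^{1/2}$ away from the truth. An expansion about $\theta_0$ with a remainder of the square of this size is useful only for $p<1/2$. Under A1–A5 with $p>1/3$, however, the estimate is within $O_p(n^{-1/2})$ of $\tilde\theta_{P_n}$, and this is why one argument reaches every $p<1$. We do not treat limit distributions or data-dependent knots. Unbounded follow-up with $p\le1/2$ is covered by neither Theorem 2 nor Proposition 1.

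## Appendix

**Notation List**

- $K$ and $\kappa$ are positive constants that may change from line to line. They do not depend on $n$, $Q$ or the data.
- "Eventually" means almost surely for all large $n$, for both $Q=P$ and $Q=P_n$. By the strong law, $Qf\to Pf$ for each fixed integrable $f$.
- $\bar\Omega$ is the convex hull of $\Omega$. It is compact, and its points are admissible.
- Time integrals without limits are over $[0,\tau]$.

We use two classical inequalities. A binomial variable $Z$ with mean $\mu$ satisfies Chernoff's bound $P(|Z-\mu|>x\mu)\le2e^{-\mu x^2/3}$ for $0<x\le1$. An empirical distribution function differs somewhere from the true one by more than $x$ with probability at most $2e^{-2nx^2}$; this is the DKW inequality (Massart (1990)).

The first four lemmas assume the hypotheses of Theorem 1.

**Lemma 1** (Smoothness). *For each $B$ there is an $F=e^{KR}$ with the following property. For admissible $\theta$ with $\omega\in\bar\Omega$ and $\Lambda(\tau)\le B$, we have $g_\theta\ge-KR^2$, $\ E_\theta(e^{\beta X(s)}|O)\ge1/F$ for all $s\le\tau$, and*

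$$|D^jg_\theta[v_1,\dots,v_j]|\le F\prod_{i=1}^j\|v_i\|_w,\qquad j=1,2,3. \tag{A.1}$$

**Proof.** The supremum and total variation of $X$ are at most $K|b|$. Dropping the negative quadratic term of the measurement density gives, with constants free of $B$,

$$\eta_\theta(b)\le KR^2-\kappa|b|^2-\Lambda(V)e^{-K|b|}. \tag{A.2}$$

For $|b|\le1$ we have $\eta_\theta(b)\ge-KR^2$, so $g_\theta\ge-KR^2$. The posterior density is therefore at most $\exp(KR^2-\kappa|b|^2)$. Outside a ball whose radius is a constant multiple of $R$, this is at most $e^{-\kappa|b|^2/2}$. Splitting the integral at that ball gives, for every $x>0$,

$$E_\theta(e^{x|b|}|O)\le e^{K(x)R}. \tag{A.3}$$

Jensen's inequality now gives the lower bound on $E_\theta(e^{\beta X(s)}|O)$.

Take directions $v_i=(a_i,u_i)$ with $u_i$ bounded. Since $\eta_\theta$ is affine in $\lambda$, a function $u_i$ enters its derivatives only through $\int_0^Vu_iX^le^{\beta X}$ with $l\le2$. Integration by parts bounds this by $\|v_i\|_we^{K(1+|b|)}$. The other factors are polynomially bounded in $(R,|b|)$, or have the form $\int_0^V\lambda X^le^{\beta X}$ with $l\le3$. Hence

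$$|D^j\eta_\theta[v_1,\dots,v_j]|\le e^{K(R+|b|)}\prod_i\|v_i\|_w .$$

By (A.2) we may differentiate under the integral defining $g_\theta$. Each $D^jg_\theta$ is a finite sum of products of posterior means of products of derivatives of $\eta_\theta$, and each term contains each direction once. So (A.3) gives (A.1). The forms extend to $\mathcal H$ by continuity. ∎

By A2, $F$ has moments of all orders. The function $r$ is bounded and has bounded variation, because the path $s\mapsto1_{(V\ge s)}e^{\beta_0X(s)}$ has supremum and variation at most $e^{K(1+|b|)}$. Also $r\ge E\{1_{(V=\tau)}e^{-K|b|}\}>0$. Thus

$$\kappa|I_k|\le\pi_k\le K|I_k|. \tag{A.4}$$

**Lemma 2** (The comparison point). *We have $\sup|\tilde\lambda_P-\lambda_0|=O(h)$ and, almost surely, $\sup|\tilde\lambda_{P_n}-\tilde\lambda_P|=O[\{\log n/(n\underline h)\}^{1/2}]$. Moreover,*

$$\|\tilde\theta_Q-\theta_0\|_w\le K(h^2+\epsilon_Q). \tag{A.5}$$

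*In particular, $\tilde\theta_Q\in\Theta_m$ eventually.*

**Proof.** On each cell, $\tilde\lambda_P$ is a weighted average of $\lambda_0$, which gives the first claim. The second follows from (A.4), Chernoff's bound, a union bound over at most $n$ cells, and the Borel–Cantelli lemma. Since $\min\lambda_0>c_0$ and $K_0m\to\infty$, the last claim follows.

Let $\bar r_k$ be the average of $r$ on $I_k$, and let $H(t)=(Q-P)\{\Delta1_{(V\le t)}\}$. At a knot,

$$\int_0^{t_j}(\tilde\lambda_Q-\lambda_0)=\sum_{k\le j}\frac{H(t_k)-H(t_{k-1})}{\bar r_k}+\sum_{k\le j}\frac1{\bar r_k}\int_{I_k}(r-\bar r_k)\{\lambda_0-\lambda_0(t_k)\}.$$

The sequence $1/\bar r_k$ is bounded and has bounded variation, uniformly in $n$. Summation by parts therefore bounds the first sum by $K\epsilon_Q$. The $k$th term of the second sum is at most $Kh^2$ times the oscillation of $r$ on $I_k$, so that sum is $O(h^2)$. Between knots, $\int_0^t\tilde\lambda_Q$ is linear and $\Lambda_0$ is within $Kh^2$ of its linear interpolant. This proves (A.5). ∎

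**Lemma 3** (Boundedness). *Eventually, every maximizer satisfies $\hat\lambda_Q\le K$.*

**Proof.** For each integer $j\ge1$ and all $x\ge0$, $e^{-x}\le K(j)(1+x)^{-j}$. Apply this to the last term in (A.2), use $1+\Lambda(V)e^{-K|b|}\ge\{1+\Lambda(V)\}e^{-K|b|}$, and integrate over $b$. The result is

$$g_\theta\le K(j)R^2-j\log\{1+\Lambda(V)\}.$$

For $\theta\in\Theta_m$, Jensen's inequality, (3.1) and Lemma 2 give, eventually,

$$Q\{\Delta\log\lambda(V)\}\le\log[1+Q\{\Delta\lambda(V)\}]\le\log\{1+K\Lambda(\tau)\}.$$

Fix $j$ with $jP(V=\tau)>2$. Then eventually $Q\ell_\theta\le K-\log\{1+\Lambda(\tau)\}$ throughout $\Theta_m$. On the other hand, $Q\ell_{\tilde\theta_Q}\ge-K$ by Lemmas 1 and 2. Hence $\hat\Lambda_Q(\tau)\le K$, and Lemma 1 applies at $\hat\theta_Q$.

If $\hat c_k>c_0$, the derivative of $Q\ell_\theta$ in $c_k$ is nonnegative at $\hat\theta_Q$. That is,

$$\frac{\tilde c_k}{\hat c_k}\int_{I_k}r\ \ge\ \int_{I_k}Q\{1_{(V\ge s)}E_{\hat\theta_Q}(e^{\beta X(s)}|O)\}\,ds\ \ge\ |I_k|\,Q\{1_{(V=\tau)}/F\}.$$

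The last factor has a positive limit, so $\hat c_k\le K$. ∎

For a fixed $B>\max\lambda_0$, let

$$\mathcal K=\{\theta:\ \omega\in\bar\Omega,\ c_0/2\le\lambda\le B\}.$$

This set is closed, bounded and convex in $\mathcal H$. By the Arzelà–Ascoli theorem, bounded subsets of $\mathcal H$ are totally bounded for $\|\cdot\|_w$, and weakly convergent sequences converge in $\|\cdot\|_w$.

**Lemma 4** (Quadratic growth). *On $\mathcal K$, $\ \kappa\|\theta-\theta_0\|^2\le KL(\theta)\le K\|\theta-\theta_0\|^2$.*

**Proof.** Let $v=(a,u)=\theta-\theta_0$. Since $KL$ is minimized at $\theta_0$, we have $\int ru+PDg_{\theta_0}[v]=0$. Therefore $KL(\theta)=J(v)-G(v)$, where

$$J(v)=\int r\{u-\lambda_0\log(1+u/\lambda_0)\},\qquad G(v)=P\{g_{\theta_0+v}-g_{\theta_0}-Dg_{\theta_0}[v]\}.$$

On $\mathcal K$, $J(v)$ lies between two positive multiples of $\int u^2$, and $|G(v)|\le K\|v\|_w^2$ by (A.1). This gives the upper bound, and also

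$$\kappa\|v\|^2\le KL(\theta_0+v)+K\|v\|_w^2. \tag{A.6}$$

It remains to show that $KL(\theta_0+v)\ge\kappa\|v\|_w^2$.

Suppose not. Then there are $v_j=(a_j,u_j)$ with $\theta_0+v_j\in\mathcal K$, $\ \delta_j=\|v_j\|_w>0$ and $KL(\theta_0+v_j)/\delta_j^2\to0$. By (A.6), $v_j/\delta_j$ is bounded in $\mathcal H$. Along a subsequence, $\delta_j\to\delta$ and $v_j/\delta_j$ converges weakly to some $y=(a,u)$ with $\|y\|_w=1$.

If $\delta>0$, then $\theta_0+\delta y\in\mathcal K$. The functional $J$ is convex and continuous, hence weakly lower semicontinuous, and $G$ is continuous for $\|\cdot\|_w$. So $KL(\theta_0+\delta y)\le0$, contrary to A3.

If $\delta=0$, then (A.1) gives $G(v_j)/\delta_j^2\to\frac12PD^2g_{\theta_0}[y,y]$. Write

$$J(v_j)/\delta_j^2=\int(w_ju_j/\delta_j)^2,\qquad w_j^2=\frac r{\lambda_0}\,\phi(u_j/\lambda_0),\qquad\phi(x)=\frac{x-\log(1+x)}{x^2},$$

with $w_j\ge0$ and $\phi(0)=1/2$. Since $u_j\to0$ in $L^2$, the $w_j$ converge boundedly in measure to $w=\{r/(2\lambda_0)\}^{1/2}$. Thus $w_ju_j/\delta_j\to wu$ weakly, and $\liminf J(v_j)/\delta_j^2\ge\frac12\int ru^2/\lambda_0$. Hence $\mathcal I(y)\le0$, contrary to A4. ∎

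**Proof of Theorem 1.** Drop the subscript $Q$ and put $v=(a,u)=\hat\theta-\tilde\theta$. By Lemmas 2 and 3, we can fix $B$ so that $\mathcal K$ eventually contains the parallelogram with vertices $\theta_0$, $\tilde\theta$, $\hat\theta$ and $\theta_0+v$. Since $\tilde\theta\in\Theta_m$, identity (3.1) gives

$$0\le Q(\ell_{\hat\theta}-\ell_{\tilde\theta})=\int r\tilde\lambda\log(1+u/\tilde\lambda)+Q(g_{\tilde\theta+v}-g_{\tilde\theta}).$$

The same increment, taken from $\theta_0$, gives

$$KL(\theta_0+v)=-\int r\lambda_0\log(1+u/\lambda_0)-P(g_{\theta_0+v}-g_{\theta_0}).$$

Adding these and using Lemma 4, we obtain

$$\kappa\|v\|^2\le U_1+U_2+U_3, \tag{A.7}$$

where

$$\begin{aligned}
U_1&=\int r\{\tilde\lambda\log(1+u/\tilde\lambda)-\lambda_0\log(1+u/\lambda_0)\},\\
U_2&=Q\{(g_{\tilde\theta+v}-g_{\tilde\theta})-(g_{\theta_0+v}-g_{\theta_0})\},\\
U_3&=(Q-P)(g_{\theta_0+v}-g_{\theta_0}).
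\end{aligned}$$

In $U_1$ the terms linear in $u$ cancel. Precisely, the derivative of $x\log(1+u/x)$ in $x$ is $\log(1+u/x)-u/(x+u)$. This is at most $Ku^2$ in absolute value when $x$ and $x+u$ lie in $[c_0/2,B]$. By Lemma 2,

$$|U_1|\le K\sup|\tilde\lambda-\lambda_0|\,\|v\|^2=o(1)\|v\|^2 .$$

The term $U_2$ is the average of $QD^2g_\theta[v,\tilde\theta-\theta_0]$ over the parallelogram. By (A.1) and (A.5),

$$|U_2|\le K(h^2+\epsilon_Q)\|v\| .$$

Taylor's formula gives

$$|U_3|\le\epsilon_Q\|v\|+\zeta_Q\|v\|^2,\qquad \zeta_Q=\sup_{\theta\in\mathcal K,\ \|y\|\le1}|(Q-P)D^2g_\theta[y,y]| .$$

By (A.1), $D^2g_\theta[y,y]$ is Lipschitz in $(\theta,y)$ for $\|\cdot\|_w$, with constant $KF$. The index set is totally bounded for that norm. The strong law on a finite $\delta$-net therefore gives $\limsup\zeta_Q\le K\delta$ for each $\delta>0$, so $\zeta_Q\to0$ almost surely.

Now (A.7) reads $\{\kappa-o(1)\}\|v\|^2\le K(h^2+\epsilon_Q)\|v\|$, which is (3.2).

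Finally, the first term of $\epsilon_{P_n}$ has fourth moment $O(n^{-2})$, by the DKW inequality applied to the variable that equals $V$ if $\Delta=1$ and $\tau+1$ otherwise. The second term is $\|n^{-1}\sum_i\xi_i\|$, where the $\xi_i\in\mathcal H$ are independent copies of the centered gradient of $g_{\theta_0}$. These have finite fourth moments by (A.1). Expanding the inner products gives $E\|\sum_i\xi_i\|^4\le nE\|\xi_1\|^4+3n^2(E\|\xi_1\|^2)^2$, as required. ∎

**Proof of Corollary 1.** Theorem 1 applies under A5. For a step function $u$,

$$\sup|u|\le\underline h^{-1/2}\Big(\int u^2\Big)^{1/2}. \tag{A.8}$$

Taking $Q=P$ gives $|\omega_m^*-\omega_0|=O(h^2)$ and $\sup|\lambda_m^*-\tilde\lambda_P|=O(m^{1/2}h^2)=o(h)$. Lemma 2 completes the bias bound. The fourth moment bound and the Borel–Cantelli lemma give $\epsilon_{P_n}=O(n^{-1/5})$ almost surely. The remaining claims follow from (3.2) and Lemmas 2 and 4. ∎

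**Proof of Theorem 2.** (i) By Corollary 1, $\theta_m^*$ is an interior point of $\Theta_m$ for large $n$. The gradient of $P\ell_\theta$ therefore vanishes there, and (A.1) allows differentiation under the expectation.

(ii) By (A.1), one subject's score for a coordinate of $\omega$ is bounded by $F$. Its score for $c_k$ is

$$\Delta1_{I_k}(V)/c_k^*+Dg_{\theta_m^*}[(0,1_{I_k})],$$

and the second term is bounded by $F|I_k|$. The second moment of this score is at most $K(\pi_k+|I_k|^2)\le K\pi_k$, by (A.4). Summing over independent subjects proves (ii).

(iii) Since $p>1/3$, we have $h^2=o(n^{-1/2})$ and $h=o\{(m/n)^{1/2}\}$. By Theorem 1, $\|\hat\theta_m-\tilde\theta_{P_n}\|=O_p(n^{-1/2})$. The Euclidean part of $\tilde\theta_{P_n}$ is $\omega_0$, so the first claim follows. For the second, write

$$\hat\lambda_m(t)-\lambda_0(t)=(\hat\lambda_m-\tilde\lambda_{P_n})(t)+(\tilde\lambda_{P_n}-\tilde\lambda_P)(t)+(\tilde\lambda_P-\lambda_0)(t).$$

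The first term is $O_p\{(m/n)^{1/2}\}$ by (A.8). The second is a scaled, centered binomial variable with variance at most $K/(n\underline h)=O(m/n)$. The third is $O(h)$. Since $m/n\sim n^{-(1-p)}$, the proof is complete. ∎

**Proof of Proposition 1.** This argument is not used in the preceding proofs. Write $\tilde O(x_n)$ for a quantity bounded by $x_n$ times a fixed power of $\log n$, uniformly in $i$ and $k$, with probability tending to one. Here $h=K_1\log n/m$. Since $K_1>1$, we may assume that no subject is censored.

Let $d_k$ be the number of events in $I_k$, let $Y_k$ be the number of subjects surviving beyond $t_k$, and let $L_k\ge hY_k$ be the total time at risk in $I_k$. Ignore cells with $L_k=0$. Let $c_k^\circ$ be the point of $[c_0,K_0m]$ nearest to $d_k/L_k$. Let $A_i$ be the corresponding cumulative hazard at $T_i$.

*Step 1: the lower constraint inflates the $A_i$.* Call a cell exceptional if $d_k>Y_k$. The risk set more than halves in such a cell, so there are at most $1+\log_2n$ of them. Each contributes at most $K_0K_1\log n$ to $A_i$. Any other cell contributes at most $c_0h+2d_k/Y_{k-1}$, and $\sum_kd_k/Y_{k-1}\le1+\log n$. Hence $A_i=\tilde O(1)$.

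The DKW inequality gives $Y_k=ne^{-t_k}+\tilde O(n^{1/2})$. An exceptional cell has $Y_{k-1}>2Y_k$, which forces $Y_{k-1}=\tilde O(n^{1/2})$. These cells therefore contain $\tilde O(n^{1/2})$ events in all. In every other cell, $d_k/L_k\le1/h\le K_0m$, so $c_k^\circ L_k\ge d_k$.

Choose $s$ with $ne^{-s}=1/(4h)$. With probability tending to one, at most $1/(3h)$ subjects survive beyond $s$, and at least $1/(12h)$ survive beyond $s+1$. Then at least $1/(2h)$ cells within $(s,s+1]$ contain no event, and each has $L_k\ge1/12$. Consequently

$$\sum_i(A_i-1)=\sum_k(c_k^\circ L_k-d_k)\ge\frac{c_0}{24h}-\tilde O(n^{1/2}). \tag{A.9}$$

*Step 2: the likelihood equations.* Work on the event $|\hat\omega_m-\omega_0|\le n^{-1/2}\log n$. Put

$$\hat A_i=\hat\Lambda_m(T_i),\qquad\gamma_i=|\hat\beta|(1+\hat A_i),\qquad\mu_i=E(b_i|W_i)=\tilde O(1).$$

Let $\hat E_i$ denote posterior expectation for subject $i$ at $\hat\theta_m$. The posterior density is proportional to a normal density times

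$$w_i(b)=\exp\{\hat\beta b-\hat A_i(e^{\hat\beta b}-1)\}.$$

The normal density has mean $\mu_i+\tilde O(n^{-1/2})$ and variance bounded away from $0$ and $\infty$. By optimality in $c_k$, $\hat c_k$ is the point of $[c_0,K_0m]$ nearest to $d_k/\hat L_k$. Here $\hat L_k$ is the time at risk in $I_k$ with subject $i$ weighted by $\hat E_ie^{\hat\beta b}$.

We have $\log w_i(b)\le\gamma_i|b|$ everywhere, and $\log w_i(b)\ge-K\gamma_i$ for $|b|\le1$. The splitting argument of Lemma 1 then gives $\hat E_i|b|=\tilde O(1)+K\gamma_i$. Since $\hat A_i\le K_0K_1m\log n$, we have $|\hat\beta|\gamma_i=\tilde O(m/n)$. Thus $|\hat\beta|\hat E_i|b|\to0$, and Jensen's inequality gives $\hat E_ie^{\hat\beta b}\ge1/2$. It follows that $\hat c_k\le2c_k^\circ$, so $\hat A_i=\tilde O(1)$ and $\gamma_i=\tilde O(n^{-1/2})$.

The bound $|w_i(b)-1|\le\gamma_i|b|e^{2\gamma_i|b|}$ now shows that $\hat E_ie^{\hat\beta b}=1+\tilde O(n^{-1/2})$. It also shows that both $\hat E_ib$ and $\hat E_i(be^{\hat\beta b})$ equal $\mu_i+\tilde O(n^{-1/2})$. The first estimate gives $\hat c_k/c_k^\circ=1+\tilde O(n^{-1/2})$, and so $\hat A_i=A_i+\tilde O(n^{-1/2})$. Since $\hat\omega_m$ is interior, the score for $\beta$ vanishes:

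$$0=\sum_i\hat E_i\{b(1-\hat A_ie^{\hat\beta b})\}=\sum_i\mu_i(1-A_i)+\tilde O(n^{1/2})=\sum_i(1-A_i)+\tilde O(n^{1/2}).$$

The last step is Chebyshev's inequality given the event times. It applies because the $\mu_i$ are independent with mean $1$ and a common finite variance, and are independent of those times.

For $p>1/2$ this contradicts (A.9). Hence $P(|\hat\omega_m-\omega_0|\le n^{-1/2}\log n)\to0$. ∎

## References

Dupuy, J.-F., Grama, I. and Mesbah, M. (2006). Asymptotic theory for the Cox model with missing time-dependent covariate. *Ann. Statist.* **34**, 903-924.

Friedman, M. (1982). Piecewise exponential models for survival data with covariates. *Ann. Statist.* **10**, 101-113.

Geman, S. and Hwang, C.-R. (1982). Nonparametric maximum likelihood estimation by the method of sieves. *Ann. Statist.* **10**, 401-414.

Hsieh, F., Ding, J. and Wang, J.-L. (2013). Method of sieves to jointly model survival and longitudinal data. *Statist. Sinica* **23**, 1181-1213.

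Lee, A., Stoltenberg, E. A. and Mykland, P. A. (2025). Semiparametrics via parametrics and contiguity. arXiv:2501.09483.

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.* **18**, 1269-1283.

Murphy, S. A. (1994). Consistency in a proportional hazards model incorporating a random effect. *Ann. Statist.* **22**, 712-731.

Murphy, S. A. (1995). Asymptotic theory for the frailty model. *Ann. Statist.* **23**, 182-198.

Parner, E. (1998). Asymptotic theory for the correlated gamma-frailty model. *Ann. Statist.* **26**, 183-214.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer-Verlag, New York.

Wulfsohn, M. S. and Tsiatis, A. A. (1997). A joint model for survival and longitudinal data measured with error. *Biometrics* **53**, 330-339.

Zeng, D. and Cai, J. (2005). Asymptotic results for maximum likelihood estimators in joint analysis of repeated measurements and survival time. *Ann. Statist.* **33**, 2132-2163.
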